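# STOCHASTIC APPROXIMATION WITH OPTIMAL COVARIANCE FOR NONSMOOTH NONPOTENTIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

*A recursive method is proposed for solving equations and variational inequalities on a convex set from noisy values of a vector field. The field is monotone or, more generally, locally one-sided Lipschitz. It may be discontinuous and need not be a gradient. The solution is assumed unique and differentiable, at zero, with respect to a constant shift of the field. The noise is a martingale difference whose covariance is continuous at the solution, and the measurements have a polynomially bounded moment of order above two. Under these conditions the method attains the optimal asymptotic covariance. For a monotone field the assumption on the solution holds after almost every shift for which a solution exists. The method needs no constants of the problem, but it estimates one matrix.*

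## 1. INTRODUCTION

Polyak [1] and Ruppert [2] showed that averaging a slow stochastic approximation process gives the optimal covariance without a priori information. The theorems of [1, 3] and their nonasymptotic refinements [4–6] linearize the field at the root. Smooth constraints were treated in [7]. The closest result known to us is that of Davis, Drusvyatskiy, and Jiang [8], for a smooth field plus a subdifferential. It requires a smooth solution map and an active manifold with two regularity properties. Asymptotics based on a derivative of the solution map are known for estimates that solve the whole empirical problem [9], but these need sampled functions rather than single measurements.

Here we linearize only the solution map, and only at one point. The nonsmooth part of the field may be any monotone map, so nonsmooth saddle-point problems and monotone games are covered. Ordinary averaging does not suffice in this class: it can lose even the order of convergence (Section 5).

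Several ingredients are borrowed. Estimating a derivative and correcting by it goes back to [10–12], where the field itself is differentiable. The main step is a form of mirror descent [13]. Several regularizing terms with geometric weights were used in [14]. Lemma 2 uses Minty's argument [15], and averaging points of a monotone graph is familiar from [16]. To our knowledge, the combination of a degenerate mirror map with damping on many time scales is new, as are Theorems 1 and 2.

## 2. MONOTONE CASE

Let $Q\subset R^N$ be closed and convex, and let $h:Q\to R^N$ be Borel. Denote by $X(v)$ the set of $x\in Q$ such that

$$\liminf_{t\downarrow0}\,\big(h(x+t(x'-x))-v,\;x'-x\big)\ge0\quad\text{for all }x'\in Q.\tag{1}$$

For continuous $h$ this is the usual variational inequality, which for $Q=R^N$ is the equation $h(x)=v$. If $h$ is a subgradient of a finite convex function $f$, then $X(v)$ consists of the minimizers of $f(x)-(v,x)$ on $Q$.

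We seek a point of $X(0)$ from measurements $y_k=h(x_k)+\xi_k$ at points $x_k\in Q$. Let $\mathcal F_k$ be the history before $y_k$ is measured, and let $\mathbf M$ denote expectation. The assumptions are as follows.

1. The field is monotone: $(h(x)-h(x'),x-x')\ge0$ on $Q$.
2. $X(0)=\{x^*\}$, and for small $v$ there are points $x_v\in X(v)$ with $x_v=x^*+Bv+o(|v|)$. The matrix $B$ may be singular and nonsymmetric.
3. $\mathbf M(\xi_k|\mathcal F_k)=0$ and $\mathbf M(|y_k|^p|\mathcal F_k)\le c(1+|x_k|)^c$ for some $p>2$. Throughout, $c$ denotes various positive constants.
4. $\mathbf M(\xi_k\xi_k^T|\mathcal F_k)=S(x_k)$, and $BS(x)B^T$ is continuous at $x^*$. We put $S=S(x^*)$.

An *auxiliary run* with parameters $z\in Q$, $r,\Lambda,T,v$ is ordinary averaging for the shifted problem:

$$x_0=z,\qquad x_{k+1}=P\big(x_k-\Lambda T^{-1}(y_k-v)\big),\qquad \bar x=T^{-1}\sum_{k<T}x_k,\tag{2}$$

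where $P$ is the projection on $Q\cap\{|x-z|\le r\}$.

Fix any $x^\circ\in Q$ and put $\theta_0=x^\circ$. The method works in stages $j=1,2,\dots$, with $m=2^j$. Each stage has two parts.

*Preliminary part.* Let $e^1,\dots,e^N$ be the standard basis. For $v=0,e^1/j,\dots,e^N/j$, let $\tilde x(v)$ be the result of (2) with $z=x^\circ$, $r=j$, $\Lambda=j^6$, $T=\lceil m/j\rceil$. Form the matrix $B_j$ with columns $j(\tilde x(e^i/j)-\tilde x(0))$ and the set
$$K=Q\cap\{|x-\tilde x(0)|\le j^{-1/2}\}.$$
Take the center $z=\theta_{j-1}$ if $|\theta_{j-1}-\tilde x(0)|\le1/j$, and $z=\tilde x(0)$ otherwise.

*Main part.* Let $\Psi(t)=\int_0^t\min(|s|,1)\,ds$. On vectors, $\Psi$ acts coordinatewise in an orthonormal eigenbasis of $B_j^TB_j$. Put $L=\lfloor\log_8j\rfloor$, $s_0=0$, and $z_0^\ell=z$ for $1\le\ell\le L$. For $k=0,\dots,m-1$ let

$$\begin{aligned}
&x_k=z-m^{-1/2}\Psi(\sigma_k),\qquad \sigma_k=m^{-1/2}(s_k+\nu_k)+m^{1/2}\sum_{\ell=1}^L4^{-\ell}(z_k^\ell-z),\\
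&s_{k+1}=s_k+\nu_k+y_k,\qquad z^\ell_{k+1}=z^\ell_k+8^\ell m^{-1}(x_k-z_k^\ell).
\end{aligned}\tag{3}$$

Here $x_k\in K$, and $\nu_k$ belongs to the normal cone of $K$ at $x_k$. The first line determines this pair uniquely. Indeed, it is the optimality condition on $K$ for a strictly convex function with gradient $\Psi^{-1}(\sqrt m(x-z))+\mathrm{const}$.

Let $\theta_j$ be the mean over stage $j$ of the corrected points

$$x_k-B_j(y_k+\nu_k).\tag{4}$$

After $n$ measurements in all, auxiliary ones included, the estimate $\hat x_n$ is the mean of (4) over all main steps made so far. Let $\bar\xi_n$ be the mean of the noises of the same steps.

**THEOREM 1.** Under conditions 1–3,

$$\mathbf M|\hat x_n-x^*+B\bar\xi_n|^2=o(n^{-1}).\tag{5}$$

If condition 4 also holds, then $\sqrt n(\hat x_n-x^*)$ converges in law to $N(0,BSB^T)$, and

$$\mathbf M(\hat x_n-x^*)(\hat x_n-x^*)^T=n^{-1}BSB^T+o(n^{-1}).\tag{6}$$

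Proofs are collected in the Appendix.

The matrix in (6) cannot be improved in general. Suppose the noises are independent $N(0,S)$ with $S>0$, and the field is $h-v$ with only $v$ unknown. For any method, the vectors $y_k-h(x_k)$ are independent $N(-v,S)$. The local asymptotic minimax theorem [17, Theorem 8.11] then bounds the limiting risk for $x_v$, over $v=O(n^{-1/2})$, from below by that of $N(0,BSB^T)$.

The form of (3) can be explained informally. Along $\ker B$ the field has no linearization, and fluctuations of the process there bias the other coordinates. Since $\Psi'(0)=0$, the effective step vanishes in any coordinate that stays near the center. A nonpotential field can, however, rotate the process about the center without attracting it. The averages $z^\ell$ damp such rotations at all high frequencies. As a result, neither the rank of $B$ nor the rate of the remainder in condition 2 has to be known.

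## 3. NONMONOTONE CASE

Replace condition 1 by the following.

1′. For each ball there is a $\rho\ge0$ such that $(h(x)-h(x'),x-x')\ge-\rho|x-x'|^2$ for all $x,x'\in Q$ in that ball.

This holds for the sum of any monotone field and any locally Lipschitz field. Only the computation of $\tilde x(v)$ changes. Project on $Q$ the points $x^\circ+j^{-5}i$ with $i\in Z^N$, $|i|\le j^6$, and let $n_j$ be their number. From each resulting point $z$, make a run (2) with $r=j^{-4}$, $\Lambda=1$, $T=\lceil m/(jn_j)\rceil$. Accept its result if $|\bar x-z|\le r/2$. Let $\tilde x(v)$ be an accepted result nearest to $x^\circ$, or $x^\circ$ if there is none.

**THEOREM 2.** For the method so modified, Theorem 1 holds with condition 1′ in place of condition 1.

For independent noises, this covers the problems of [1, Theorem 2]. There one measures $\varphi(\nabla f(x)+\xi)$, so $h=\psi(\nabla f)$ with $\psi(a)=\mathbf M\varphi(a+\xi)$. By the Cauchy–Schwarz inequality, the finite Fisher information and the moment bound assumed in [1] make $\psi$ locally Lipschitz. Thus $B=(\psi'(0)\nabla^2f(x^*))^{-1}$, and (6) becomes formula (8) of [1]. The quadratic bound on the remainder of $\psi$ is not needed. Likewise, $h(x)=Ax-b$ gives the covariance of [1, Theorem 1] for noises satisfying conditions 3 and 4.

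## 4. GENERIC PROBLEMS

Condition 2 is rarely a restriction. The following is a version of Mignot's differentiability theorem [18].

**THEOREM 3.** Under condition 1′, for Lebesgue almost every $v$ such that $X(v)$ is a single point, the field $h-v$ satisfies condition 2. Under condition 1 this is true for almost every $v$ such that $X(v)\ne\emptyset$.

Suppose therefore that $h$ is monotone, condition 3 holds, and the noise covariance is a continuous function of $x$. Then one fixed method attains (6) for almost every solvable shift of the problem. The genericity result used in [8] concerns semialgebraic problems.

## 5. COMPARISON WITH ORDINARY AVERAGING

Write points of $Q=R^3$ as $x=(t,w)$, with $t$ real and $w$ complex. Consider the continuous field

$$h(t,w)=\Big(t+\tfrac12|w|,\;\;w\big(1+i\ln\min(|w|,1)\big)\Big),\qquad h(t,0)=(t,0),\tag{7}$$

measured with independent standard Gaussian noises.

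**THEOREM 4.** Problem (7) satisfies conditions 1–4 with $x^*=0$ and $B=\mathrm{diag}(1,0,0)$, so that $n\mathbf M|\hat x_n|^2\to1$. Now let $x_0=0$ and $x_{k+1}=x_k-\gamma_ky_k$, where $0<\gamma_k\le1$ and, as in [1],
$$\gamma_k\to0,\qquad\sum\gamma_k=\infty,\qquad\gamma_k/\gamma_{k+1}=1+o(\gamma_k).$$
Then $n\mathbf M\big|n^{-1}\sum_{k<n}x_k\big|^2\to\infty$.

The wider scope has a price. Unlike the method of [1], ours stores a matrix and uses $O(N^2+NL)$ operations per step, besides the mirror projection. The search in Section 3 is exponential in $N$; the monotone version needs no search. The results are asymptotic, and no rate is claimed for the remainder in (6). Nonconvex sets, allowed in [8], are not treated.

## APPENDIX

**1. Auxiliary lemmas.** Let $\mathcal B$ be a closed ball and $\rho$ its constant in condition 1′, with $\rho=0$ in the monotone case. For $x\in Q$ consider the property

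$$(h(x')-v,\,x-x')\le\rho|x-x'|^2+\varepsilon\quad\text{for all }x'\in Q\cap\mathcal B.\tag{A.1}$$

**LEMMA 1.** Every $x\in X(v)\cap\mathcal B$ satisfies (A.1) with $\varepsilon=0$. Conversely, a point of $Q$ interior to $\mathcal B$ with this property belongs to $X(v)$. If $x\in Q\cap\mathcal B$ satisfies (A.1) and $x''\in X(w)\cap\mathcal B$, then
$$(w-v,\,x-x'')\le\rho|x-x''|^2+2\varepsilon.$$

*Proof.* For the first assertion, apply condition 1′ to $x'$ and $x+t(x'-x)$, and let $t\downarrow0$. For the second, substitute $x+t(x'-x)$ for $x'$ in (A.1). For the third, add the inequalities (A.1) for $x$ and $x''$ at $x'=(x+x'')/2$. ∎

In items 1–3 we take $x^*=0$ and $p\le3$, without loss of generality. We put $\mathcal B=\{|x-x^\circ|\le|x^\circ|+3\}$. By condition 3, $h$ is bounded on $Q\cap\mathcal B$. Let $\Pi$ be the orthogonal projection on $\ker B$.

**LEMMA 2.** (i) $\ker B=\ker B^T$, so that $\Pi B=0$. Also $\sup_{x\in Q,|x|\le s}|B^Th(x)|\to0$ as $s\to0$.

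(ii) There are $c$ and a function $\beta$, with $\beta(s)\to0$ as $s\to0$, having the following property. Let $s=|x|+|v|$ be small, let $\varepsilon$ be real, and let
$$(w-v,\,x-x_w)\le\rho|x-x_w|^2+\varepsilon\quad\text{for all }|w|\le cs.$$
Then $|x-Bv|^2\le c(\varepsilon+\beta(s)s^2)$.

*Proof.* Lemma 1 for $0$ and $x_{tw}$ gives, as $t\downarrow0$,
$$(w,Bw)\ge-\rho|Bw|^2.\tag{A.2}$$
Adding to $w$ arbitrary multiples of $e\in\ker B$ shows that $(e,Bw)=0$. Hence the kernels coincide.

Next, $(h(x)-w,x-x_w)\ge-\rho|x-x_w|^2$. Take $|x|\le s$ and $w=Rse$ with $|e|=1$. This gives $(h(x),Be)\le c/R+o(1)$ as $s\to0$, and $R$ is arbitrary.

By (A.2), the matrix $I+(\rho+1)B$ is invertible. Put $q=(I+(\rho+1)B)^{-1}(x-Bv)$ and $w=v+(\rho+1)q$. Then $x-x_w=q+o(s)$, and the hypothesis of (ii) becomes $|q|^2\le\varepsilon+o(s^2)$. ∎

**LEMMA 3.** In both versions of the method, the preliminary part of stage $j$ determines an event $\Omega_j$ of probability at least $1-cj^cm^{-p/2}$. Uniformly on this event,
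$$|\tilde x(0)|=O(j^{-2}),\qquad B_j=B+o(1).$$

*Proof.* Consider a run (2) and put $\gamma=\Lambda/T$. For $\tau\le T$ and $x'\in Q$ with $|x'-z|\le r$, nonexpansiveness of $P$ gives
$$|x_\tau-x'|^2+2\gamma\sum_{k<\tau}(h(x_k)-v,\,x_k-x')\le|z-x'|^2+\Xi,\tag{A.3}$$
where
$$\Xi=\gamma^2\sum_{k<T}|y_k-v|^2+2\gamma\max_\tau\Big(\Big|\sum_{k<\tau}(\xi_k,x_k-z)\Big|+r\Big|\sum_{k<\tau}\xi_k\Big|\Big).$$
The first term has $L^{p/2}$ norm at most $cj^c/m$. By the Burkholder and Doob inequalities [19], the second has $L^p$ norm at most $cj^cm^{-1/2}$. There are at most $cj^c$ runs. Hence the event $\Omega_j$ that $\Xi\le j^{-10}$ in all of them has the stated probability. We now work on $\Omega_j$, with $j$ large.

In the monotone version, (A.3) and condition 1 show that $\tilde x(v)$ satisfies (A.1) with $\varepsilon=j^{-4}$.

In the nonmonotone version, some starting point has $|z-x_v|\le cj^{-5}$. Apply (A.3) with $x'=x_v$, then Lemma 1 and Gronwall's inequality. We get $|x_k-x_v|\le cj^{-5}$ throughout this run, so it is accepted. Therefore $|\tilde x(v)-x^\circ|\le|x^\circ|+1$.

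For the selected run, (A.3) and condition 1′ give $(h(x')-v,\bar x-x')\le(1+4\rho)r^2$ whenever $x'\in Q$ and $|x'-\bar x|\le r/2$. For a more distant $x''\in Q\cap\mathcal B$, apply this at the point $x'$ of $[\bar x,x'']$ at distance $r/2$ from $\bar x$. Then $(h(x')-v,\bar x-x'')\le cr$. Condition 1′ for $x',x''$ now yields (A.1) for $\tilde x(v)$, with $\varepsilon=cj^{-4}$.

It follows that $\tilde x(v)\to0$ uniformly. In the nonmonotone version every limit point belongs to $X(0)$, by Lemma 1. In the monotone version (A.1) defines a convex set containing $x_v$. The same argument therefore applies to the point of $[x_v,\tilde x(v)]$ at distance $\min(1,|\tilde x(v)-x_v|)$ from $x_v$.

Lemmas 1 and 2 now give $|\tilde x(v)-Bv|\le cj^{-2}+o(1)(|\tilde x(v)|+|v|)$. Both assertions follow. ∎

**2. The main part of a stage.** Put $a=\sqrt m\,z$, $\lambda=1+|a|$, $\kappa=|\Pi a|$, and
$$\Delta_\tau=m^{-1/2}\sum_{k<\tau}\big(x_k-B(h(x_k)+\nu_k)\big),\qquad\tau\le m.$$
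In this item $\Omega_j$ holds and $j$ is large. Expectations and $L^r$ norms $\|\cdot\|_r$ are conditional on the history before the main part. All estimates are uniform on $\Omega_j$.

**LEMMA 4.** We have $\mathbf M\max_\tau|s_\tau|^2\le cm\lambda^2$, $\;\mathbf M\max_\tau|\Pi\Delta_\tau|^2=o(\lambda^2)$, and
$$\mathbf M\max_\tau|\Delta_\tau|^2\le c(\kappa^2+\kappa^{1/2})+o(\lambda^2).$$

*Proof.* Introduce the normalized variables
$$u_k=\sqrt m\,x_k,\quad\zeta_k^\ell=\sqrt m\,z_k^\ell,\quad g_k=\frac{h(x_k)+\nu_k}{\sqrt m},\quad\omega_k=\frac{\xi_k}{\sqrt m},$$
$$G_k=\sum_{i<k}g_i,\quad W_k=\sum_{i<k}\omega_i,\quad Z_k=\sum_\ell4^{-\ell}(\zeta_k^\ell-a),\quad\sigma_k^\circ=G_k+W_k+Z_k.$$
Put also $d_k=Z_{k+1}-Z_k=m^{-1}\sum_\ell2^\ell(u_k-\zeta_k^\ell)$ and $\eta_k=y_k/\sqrt m+d_k$. Then
$$u_k=a-\Psi(\sigma_k),\qquad\sigma_k=\sigma_k^\circ+\nu_k/\sqrt m,\qquad\sigma_{k+1}^\circ=\sigma_k+\eta_k.$$

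Let $U=\max(|a|,\max_k|u_k|)$. We have $|d_k|\le cjU/m$ and $U\le c\sqrt m$. Consequently
$$\sum|d_k|^2\le cj^2U^2/m,\qquad\mathbf M\sum|\eta_k|^p=o(1).\tag{A.4}$$
The function $\Psi'$ is 1-Lipschitz with values in $[0,1]$. Moreover $\Psi'(t)\le|2\Psi(t)|^{1/2}$ and $|t|\le|\Psi(t)|+1/2$.

*a) Energy inequalities.* Fix a coordinate of the eigenbasis and omit its index. For real $q$, let $D_q$ be the convex function with derivative $\Psi-a+q$ and minimum zero. Then $D_q'(\sigma_k)=q-u_k$. Use convexity between $\sigma_k^\circ$ and $\sigma_k$, and Taylor's formula between $\sigma_k$ and $\sigma^\circ_{k+1}$. This gives
$$(u_k-q)(g_k+\omega_k+d_k)\le D_q(\sigma_k^\circ)-D_q(\sigma_{k+1}^\circ)+R_k,\tag{A.5}$$
where $R_k$ is $\eta_k^2/2$ times the maximum of $\Psi'$ between $\sigma_k$ and $\sigma^\circ_{k+1}$. Since $8^\ell\le m$, we also have
$$2(u_k-q)(\zeta^\ell_{k+1}-\zeta^\ell_k)\ge(\zeta^\ell_{k+1}-q)^2-(\zeta^\ell_k-q)^2+8^\ell m^{-1}(u_k-\zeta_k^\ell)^2.\tag{A.6}$$

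Put $E_k=D_0(\sigma_k^\circ)+\frac12\sum_\ell4^{-\ell}(\zeta_k^\ell)^2$. Then $E_0\le a^2+|a|$, and summation with $q=0$ gives
$$E_\tau+\sum_{k<\tau}u_kg_k+\frac1{2m}\sum_{k<\tau}\sum_\ell2^\ell(u_k-\zeta_k^\ell)^2\le a^2+|a|+\sum_{k<\tau}(R_k-u_k\omega_k).\tag{A.7}$$

*b) Moments.* Sum (A.7) over the coordinates. Since $0\in K$, we have $(u_k,\nu_k)\ge0$ and $(u_k,g_k)\ge-\rho|u_k|^2/m$. Also $D_0\ge(D_0')^2/2$, because $D_0''\le1$. By convexity, the sum of the $E_\tau$ over the coordinates is therefore at least $|u_\tau|^2/2$ for $\tau<m$. Gronwall's inequality and (A.4) give $U^2\le cA$, where
$$A=\lambda^2+m^{-1}\sum|y_k|^2+\max_\tau\Big|\sum_{k<\tau}(u_k,\omega_k)\Big|.$$
Burkholder's inequality yields $\|A\|_{p/2}\le c\lambda^2+c\|U\|_p$. These norms are finite, so $\|A\|_{p/2}\le c\lambda^2$.

Put $H=A^{1/2}+\max_k|W_k|$. Then $\|H\|_p\le c\lambda$. The vectors $u_k,\zeta_k^\ell,\sigma_k,\sigma_k^\circ,G_k$ all have norm at most $cH$, which proves the first assertion. With $\mu_k=(u_k,g_k)+2\rho|u_k|^2/m\ge0$, we also obtain from (A.7)
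$$\sum\mu_k\le cH^2,\qquad m^{-1}\sum_k|u_k-\zeta_k^\ell|^2\le c2^{-\ell}H^2.\tag{A.8}$$

Below, $o(H^r)$ denotes a quantity with two properties. It is $O(H^r)$, and for each fixed $R$ its ratio to $H^r$ tends to zero uniformly on $\{H\le R\lambda\}$. These bounds may depend on parameters held fixed as $j\to\infty$. Since $p>2$, we have $\mathbf M|o(H^2)|=o(\lambda^2)$. An inequality with such a remainder, whose other terms are $O(H^r)$, needs checking only on the events $\{H\le R\lambda\}$.

*c) Test vectors.* On such an event $H/\sqrt m=O(1/j)$. Hence, for $|w|=O(H)$, the point $x_{w/\sqrt m}$ lies in $K$, and $u^w=\sqrt m\,x_{w/\sqrt m}=Bw+o(H)$. Lemma 1 and the normality of $\nu_k$ give
$$(g_k-w/m,\;u_k-u^w)\ge-\rho|u_k-u^w|^2/m.\tag{A.9}$$
This holds pathwise, so $w$ may be random. For an interval $I$ of indices write $G_I=\sum_Ig_k$. Summation gives
$$(G_I,u^w)+\Big(w,\frac1m\sum_Iu_k\Big)\le\sum_I\mu_k+\frac{|I|}m\big((w,u^w)+2\rho|u^w|^2\big).$$

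First take $w=R'He$, where $e\in\ker B$ is a unit vector and $R'$ is fixed but arbitrarily large. Then $u^w=o(H)$, and we get
$$\max_I\Big|m^{-1}\sum_I\Pi u_k\Big|=o(H).\tag{A.10}$$
Since $\Pi B=0$, this proves the second assertion.

For fixed $\ell$, summation by parts in the recursion for $\zeta^\ell$ and (A.10) give $|\Pi\zeta_k^\ell|\le\kappa+o(H)$. Combine this with (A.8). As $\ell$ is arbitrary,
$$m^{-1}\sum|\Pi u_k|^2\le c\kappa^2+o(H^2).\tag{A.11}$$

Now fix a negative integer power $\delta$ of 2; the constants $c$ will not depend on it. Taking $w=\delta^{-1/4}He$ with any unit vector $e$, we obtain
$$|B^TG_I|\le\delta^{1/4}H^{-1}\sum_I\mu_k+c\delta^{3/4}H+o(H),\qquad|I|\le\delta m.\tag{A.12}$$

*d) Reduction to blocks.* Divide the steps into consecutive blocks $I_b$, $0\le b<1/\delta$, of length $\delta m$. Let $\bar u_b$ be the mean of $u_k$ on $I_b$, put $\bar v_b=G_{I_b}/\delta$, and let
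$$C_b=\sum_{I_b}\big((g_k,u_k-\bar u_b)+\rho|u_k-\bar u_b|^2/m\big),\qquad C=\sum_bC_b.$$
By b), $|C_b|\le cH^2$. Summing (A.9) over $I_b$ gives
$$(w-\bar v_b,\,\bar u_b-u^w)\le\rho|\bar u_b-u^w|^2+C_b/\delta.$$
Lemma 2(ii), after rescaling, yields $|\bar u_b-B\bar v_b|^2\le cC_b/\delta+o(H^2)$.

A complete block contributes $\delta(\bar u_b-B\bar v_b)$ to $\Delta_\tau$. An incomplete one contributes at most $c\delta^{1/4}H+o(H)$, by (A.12) and the equality of the kernels. The Cauchy–Schwarz inequality therefore gives
$$\mathbf M\max_\tau|\Delta_\tau|^2\le c\,\mathbf MC+c\delta^{1/2}\lambda^2+o(\lambda^2).\tag{A.13}$$

We bound $\mathbf MC$ one coordinate at a time. Call *normal* the coordinates of the $\dim\ker B$ smallest eigenvalues of $B_j^TB_j$, and *tangential* the others. Since $B_j\to B$, the projection on the normal coordinates tends to $\Pi$. Thus a normal coordinate of any vector $x$ is bounded by $|\Pi x|+o(1)|x|$, and a tangential one by $c|B^Tx|+o(1)|x|$.

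*e) A normal coordinate.* By (A.10), $\sum_bG_{I_b}\bar u_b=o(H^2)$. By (A.11), the terms of $C$ containing $\rho$ total at most $c\kappa^2+o(H^2)$. It remains to bound $\mathbf M\sum u_kg_k$, for which we use (A.7). In this coordinate $|a|\le\kappa+o(\lambda)$, and
$$R_k\le\Psi'(\sigma_k)y_k^2/m+d_k^2+|\eta_k|^p,\qquad\Psi'(\sigma_k)\le|2(u_k-a)|^{1/2}.$$
The variable $\sigma_k$ is $\mathcal F_k$-measurable. Hence (A.4), (A.11), and Jensen's inequality give $\mathbf M\sum R_k\le c\kappa^{1/2}+o(\lambda^2)$. The contribution of this coordinate to $\mathbf MC$ is thus at most $c(\kappa^2+\kappa^{1/2})+o(\lambda^2)$.

*f) A tangential coordinate: oscillations.* Put $\tilde u_k=u_{k-1}$ for $k\ge1$, $\tilde u_k=a$ for $k\le0$, and $\eta^*=\max|\eta_k|$. For a sequence $f$, let $\mathrm{osc}_bf$ be its oscillation on $\{b\delta m,\dots,(b+1)\delta m\}$. Define the seminorm $[f]=(\sum_b\mathrm{osc}_b^2f)^{1/2}$.

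With $\alpha=8^\ell/m$ we have $\zeta_k^\ell=\sum_{i\ge0}\alpha(1-\alpha)^i\tilde u_{k-i}$. A shifted block is covered by two adjacent blocks, so $[\zeta^\ell]\le2[\tilde u]$ and $[Z]\le\frac23[\tilde u]$. The recursion for $\zeta^\ell$ also gives $[\zeta^\ell]\le c8^\ell\delta^{1/2}H$. Since $\Psi$ is 1-Lipschitz,
$$[\tilde u]\le[G]+[W]+[Z]+2\delta^{-1/2}\eta^*.$$
By Burkholder's inequality, $\|\mathrm{osc}_bW\|_p\le c\delta^{1/2}$, so $\|[W]\|_p\le c$. By (A.12) and (A.8), $[G]\le c\delta^{1/4}H+o(H)$. Finally, $\sum_\ell4^{-\ell}\min(1,8^\ell\delta^{1/2})\le c\delta^{1/4}$. For $j\ge j_0(\delta)$ these estimates yield
$$\|[\tilde u]\|_2\le c\lambda,\qquad\|[G]\|_2+\|[Z]\|_2\le c\delta^{1/4}\lambda.\tag{A.14}$$

*g) A tangential coordinate: cancellation.* The terms of $C$ containing $\rho$ total at most $\rho\delta[\tilde u]^2$. For block $b$ put $k_0=b\delta m$, $k_1=k_0+\delta m$, and $q=a-\Psi(\sigma^\circ_{k_0})$. Then $q$ is $\mathcal F_{k_0}$-measurable and $D_q(\sigma^\circ_{k_0})=0$. By (A.5),
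$$\sum_{I_b}(u_k-\bar u_b)g_k\le-\sum_{I_b}(u_k-q)\omega_k+Y_{1b}+Y_{2b}+Y_{3b},$$
where
$$Y_{1b}=(q-\bar u_b)\sum_{I_b}(g_k+d_k),\quad Y_{2b}=-\sum_{I_b}(u_k-\bar u_b)d_k,\quad Y_{3b}=\sum_{I_b}R_k-D_q(\sigma^\circ_{k_1}).$$
The first sum on the right has mean zero. Since $|q-\bar u_b|\le\mathrm{osc}_b\tilde u+\eta^*$,
$$\sum_bY_{1b}\le([\tilde u]+\delta^{-1/2}\eta^*)([G]+[Z]).$$

In $\sum_bY_{2b}$, level $\ell$ contributes at most $c2^\ell\delta^{1/2}H[\tilde u]$. The levels with $8^\ell\delta\le1$ therefore total at most $c\delta^{1/6}H[\tilde u]$. If $8^\ell\delta>1$, use (A.6) with $\bar u_b$ in place of $q$. It bounds the contribution of the level by $4^{-\ell}\sum_b(\zeta^\ell_{k_0}-\bar u_b)^2$. Here $(1-\alpha)^{\delta m}\le e^{-1}$, so
$$|\zeta^\ell_{k_0}-\bar u_b|\le c\sum_{r\ge0}e^{-r}\,\mathrm{osc}_{b-r}\tilde u.$$
These levels thus total at most $c\delta^{2/3}[\tilde u]^2$.

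For $Y_{3b}$ put $\pi_b=\Psi'(\sigma^\circ_{k_0})$ and $\chi=\min(1,\max_b\mathrm{osc}_b\sigma^\circ+\eta^*)$. All values of $\Psi'$ involved in $Y_{3b}$ differ from $\pi_b$ by at most $\chi$. Hence
$$2\sum_bY_{3b}\le\sum_b\pi_b\Big(\sum_{I_b}\eta_k^2-(\sigma^\circ_{k_1}-\sigma^\circ_{k_0})^2\Big)+\chi\Big(\sum\eta_k^2+[\sigma^\circ]^2\Big).$$
Lemma 2(i) and (A.4) give $\mathbf M\sum(\eta_k-\omega_k)^2=o(\lambda^2)$. Replace $\eta_k$ by $\omega_k$ and $\sigma^\circ$ by $W$ inside both large brackets. By (A.14) and the Cauchy–Schwarz inequality, this changes the expectation by at most $c\delta^{1/4}\lambda^2+o(\lambda^2)$.

After the replacement the first sum has mean zero, because $\pi_b$ is $\mathcal F_{k_0}$-measurable. The factor multiplying $\chi$ is now bounded in $L^{p/2}$, so the second term has mean at most $c(\mathbf M\chi)^{1-2/p}$. By f),
$$\mathbf M\chi\le c\delta^{1/2-1/p}+c\delta^{1/4}\lambda+o(1).$$

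Altogether, a tangential coordinate contributes at most $c\delta^{c_0}\lambda^2+o(\lambda^2)$ to $\mathbf MC$, where $c_0>0$ depends only on $p$. Substitute this and e) into (A.13). Letting $j\to\infty$ and then $\delta\to0$ proves the last assertion. ∎

**3. Proof of Theorems 1 and 2.** Expectations are now unconditional. For stage $j$ put
$$\Gamma_j=m^{-1/2}\max_{\tau\le m}\Big|\sum_{k<\tau}\big(x_k-B_j(y_k+\nu_k)+B\xi_k\big)\Big|.$$
The normalized sum equals $\Delta_\tau+(B-B_j)s_\tau/\sqrt m$.

For every outcome, $|x_k|\le cj$, $\|B_j\|\le cj^2$, and $|x_k-z|\le2$. By (3), $|s_{k+1}|\le cm+|y_k|$. The complement of $\Omega_j$ therefore contributes at most $cj^cm^{1-p/2}=o(1)$ to $\mathbf M\Gamma_j^2$. In the same way, $\mathbf M|\xi_k|^p$ is bounded over all main steps.

On $\Omega_j$, for large $j$, either $z=\theta_{j-1}$ or $|z|\le cj^{-2}\le cj^{-1}|\theta_{j-1}|$. Hence
$$|z|\le|\theta_{j-1}|,\qquad|\Pi z|\le|\Pi\theta_{j-1}|+cj^{-1}|\theta_{j-1}|.$$
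Let $t_j=2^{j/2}\|\theta_j\|_2$, which is finite. The first two assertions of Lemma 4 give $2^{j/2}\|\Pi\theta_j\|_2=o(1)(1+t_{j-1})$. Consequently, at stage $j$,
$$\|\kappa\,1_{\Omega_j}\|_2=o(1)(1+t_{j-1}+t_{j-2}).$$
The third assertion now yields
$$\|\Gamma_j\|_2=o(1)(1+t_{j-1}+t_{j-2}),\qquad t_j\le c+\|\Gamma_j\|_2.$$
Thus $t_j$ is bounded and $\|\Gamma_j\|_2\to0$.

Suppose measurement $n$ falls in stage $j$, and let $n'$ be the nonrandom number of main steps made so far. Stage $i$ has $o(2^i)$ auxiliary measurements, so $n'/n\to1$. Therefore
$$n'\|\hat x_n+B\bar\xi_n\|_2\le\sum_{i\le j}2^{i/2}\|\Gamma_i\|_2=o(\sqrt n),$$
which is (5).

On $\Omega_j$ the main points satisfy $|x_k|\le cj^{-1/2}$. By condition 4, $BS(x_k)B^T\to BSB^T$ in $L^1$ along the main steps. Orthogonality of the noises gives (6). The bounded $p$th moments give Lindeberg's condition, and the martingale central limit theorem [19, Corollary 3.1] gives asymptotic normality. ∎

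**4. Proof of Theorem 3.** Condition (1) is local. Exhausting $Q$ by balls, we may assume that $Q$ is compact and that one $\rho$ serves for all of it.

By Lemma 1, the set $\{(x,v+\rho x):x\in X(v)\}$ is monotone. It contains all pairs $(x,h(x)+\rho x+\nu)$ with $\nu$ normal to $Q$ at $x$. Any pair monotonically related to these has its first component in $Q$, as one sees by taking $\nu$ large. By Lemma 1 such a pair belongs to the set, which is therefore maximal monotone.

Minty's theorem [15] represents this set as $\{(J(t),t-J(t)):t\in R^N\}$ with $J$ nonexpansive. Thus $X(v)=J(F^{-1}(v))$, where $F(t)=t-(1+\rho)J(t)$ is Lipschitz. By Rademacher's theorem and the area formula, for almost every $v$ the derivative $F'(t)$ exists and is invertible at every $t\in F^{-1}(v)$.

At such a $t$, Brouwer's theorem gives for small $w$ a solution $t_w=t+F'(t)^{-1}w+o(|w|)$ of $F(t_w)=v+w$. The points $J(t_w)$ satisfy the expansion in condition 2 with $B=J'(t)F'(t)^{-1}$.

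Moreover, $t$ is isolated in $F^{-1}(v)$. Since $t=v+(1+\rho)J(t)$ on this set, $J(t)$ is isolated in $X(v)$. For monotone $h$ the set $X(v)$ is convex, by (A.1), and so it is a single point. ∎

**5. Proof of Theorem 4.** For $|w|\ne0,1$, the quadratic form of the Jacobian of (7) on a direction $(s,\zeta)$ is at least $s^2-|s||\zeta|/2+|\zeta|^2/2$. Since $h$ is continuous, it is strongly monotone, and hence a bijection with Lipschitz inverse. For small $v=(v_1,v')$, the equation $h=v$ gives $|w|(1+\ln^2|w|)^{1/2}=|v'|$. Thus $w=o(|v|)$ and $t=v_1+o(|v|)$, and conditions 1–4 follow.

In the ordinary process, $w_k$ is multiplied by a complex number of modulus at least $1-\gamma_k$ before the noise is added. For a standard planar Gaussian $\xi'$, the law of $|r+\gamma_k\xi'|$ is stochastically increasing in $r\ge0$. By induction and rotation invariance, $|w_k|$ stochastically dominates $|w_k'|$, where
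$$w_0'=0,\qquad w'_{k+1}=(1-\gamma_k)w_k'-\gamma_k\xi_k'.$$
The coordinates of $w_k'$ are Gaussian, with variance asymptotic to $\gamma_k/2$ [1, Lemma 3]. Hence $\mathbf M|w_k|\ge c\gamma_k^{1/2}$ for large $k$.

The numbers $b_k=-\mathbf Mt_k\ge0$ then satisfy $b_{k+1}\ge(1-\gamma_k)b_k+c\gamma_k^{3/2}$. The solution of the corresponding equality is asymptotic to $c\gamma_k^{1/2}$ [1, Lemma 4]. Finally, $\gamma_{k+1}^{-1}-\gamma_k^{-1}\to0$, so $k\gamma_k\to\infty$. Therefore $n^{-1/2}\sum_{k<n}b_k\to\infty$, and the bias alone gives the assertion. ∎

## LITERATURE CITED

1. B. T. Polyak, "New method of stochastic approximation type," Autom. Remote Control, 51, No. 7, 937–946 (1990).
2. D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Tech. Report, Cornell University (1988).
3. B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 30, No. 4, 838–855 (1992).
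4. C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan, "ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm," arXiv:2008.12690 (2020).
5. M. Sheshukova et al., "Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation," arXiv:2410.05106 (2024).
6. L. Jiang and A. Pananjady, "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?" arXiv:2603.25657 (2026).
7. J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," Ann. Statist., 49, No. 1, 21–48 (2021).
8. D. Davis, D. Drusvyatskiy, and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," Ann. Statist., 52, No. 4 (2024); arXiv:2301.06632.
9. A. J. King and R. T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming," Math. Oper. Res., 18, No. 1, 148–162 (1993).
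10. J. H. Venter, "An extension of the Robbins–Monro procedure," Ann. Math. Statist., 38, No. 1, 181–190 (1967).
11. A. M. Benderskii and M. B. Nevel'son, "Multivariate asymptotically optimal stochastic approximation procedure," Probl. Peredachi Inf., 18, No. 4, 43–53 (1982).
12. C. Z. Wei, "Multivariate adaptive stochastic approximation," Ann. Statist., 15, No. 3, 1115–1130 (1987).
13. A. S. Nemirovskii and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
14. Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," Adv. Neural Inf. Process. Syst., 31 (2018).
15. G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., 29, 341–346 (1962).
16. R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-Enlargements of maximal monotone operators: Theory and applications," in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer (1999), pp. 25–43.
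17. A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press (1998).
18. F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," J. Funct. Anal., 22, 130–185 (1976).
19. P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press (1980).
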